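\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,url}

\newcommand{\T}{\mathsf{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\Ty}{\mathrm{Ty}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Real}{\mathrm{Real}}
\newcommand{\PSh}{\mathrm{PSh}}
\newcommand{\nf}{\mathit{nf}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\Rightarrow}
\newcommand{\md}{\bigcirc}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}

\title{Equations on connectives in univalent type theory}
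\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study which equations between type formers can be added to the
conversion rule of predicative Martin-L\"of type theory with natural
numbers, non-cumulative univalent universes and arbitrary further
axioms.

\hspace*{3mm}
We show that the associativity of $\Sigma$, currying, the unit laws of
$\Sigma$ and $\Pi$, the distributivity of $\Pi$ over $\Sigma$ and
function extensionality can be made definitional together, and that
this extension is conservative. The commutativity of products, in
contrast, is inconsistent. In the presence of the former laws, so is
every new equation between types built from $1$, $\times$ and $\A$ in
which one side has no repeated variable. Finally, for an arbitrary set
of isomorphisms between formulas built from primitive truth,
conjunction and implication, turning the isomorphisms into identities
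is conservative if they are coherent, and inconsistent otherwise. The
conservativity proofs use inaccessible cardinals. We do not address
the decidability of type-checking.
\end{abstract}

\section{Introduction}

An equation that belongs to the conversion rule of a type theory can
be used without leaving any trace in proofs. For this reason, Blanqui
\cite{blanqui} extended the Calculus of Algebraic Constructions with
rewriting modulo equations such as associativity and commutativity.
His equations are between objects only. He observes that, if
conjunction is commutative, a projection may reduce to a proof of the
wrong formula, and concludes that equations on connectives are
incompatible with the Curry--Howard correspondence. One may ask whether
the fault lies with all such equations or with commutativity.

In univalent type theory \cite{hott} the question has a precise form.
Isomorphic types are provably equal there. Which of these equalities
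can become definitional without changing the theorems of the system?
The conservativity theorem of Hofmann \cite{hofmann} and its syntactic
versions \cite{oury,wst} do not apply, since they need the uniqueness
of identity proofs, which contradicts univalence. Without this
principle, Bocquet \cite{bocquet20,bocquet23} reduces conservativity to
acyclicity conditions that have to be established for each extension,
and conservativity has been proved for some computation rules and
interval operations \cite{isaev,spadetto,cavallo}. As for equations
between types, D\'{\i}az-Caro and Dowek \cite{diazcaro} identify
isomorphic simple types at the price of a non-deterministic reduction.
Awodey and Newstead \cite{awodey} show that $1$, $\Sigma$ and $\Pi$
satisfy the laws of a monad and of an algebra up to isomorphism.
Observational type theories \cite{ott,hott-obs} compute identity types
by recursion on types, but do so with a newly designed equality.

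In this paper, we show that commutativity is the only one of the
classical axioms of type isomorphism that must be given up. The others
can be made definitional, in their dependent form and together with
function extensionality, conservatively (Theorem~\ref{thm-laws}). No
further equation between simple types with a linear side can be added
to them (Theorem~\ref{thm-max}). For arbitrary sets of isomorphisms
between propositional formulas, conservativity and inconsistency are
the only two possibilities (Theorem~\ref{thm-dich}).

The main construction is a univalent universe whose types are prefix
codes in a monoid, so that pairing is concatenation. It owes something
to Aczel's encoding of functions by their traces \cite{aczel} and to
the well-ordered fibrations of the simplicial model \cite{kl}. To
obtain conservativity, and not just consistency, we build this universe
in presheaves over the syntax and compare it with the syntax by a
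logical relation. Presheaves and representable fibrations have been
used in the study of internal languages
\cite{kapulkin,cherradi,internal}, and the relation is a form of
gluing \cite{gluing} close to univalent parametricity \cite{tts}.

\section{Univalent type theory}

We assume familiarity with homotopy type theory \cite{hott}. The syntax
of a theory is its initial category with families \cite{dybjer}. In
particular, terms carry all their type annotations. Definitional
equality is written $\equiv$. Every type has a {\em level}
$i\in\mathbb{N}$, and the theory $\T$ consists of:

\begin{itemize}
\item at each level, a unit type $1$ with element $*$, dependent sums
  and dependent products, all with $\beta$ and $\eta$, and identity
  types $\Id_A(a,b)$ with the based eliminator $J$ and its computation
  rule;
\item a type $\N$ of level $0$ with $0$, $S$, and a recursor $\rec$
  with its computation rules (the motives of $J$ and $\rec$ have any
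  level);
\item universes $\U_i$ of level $i+1$, whose terms are in definitional
  bijection with the types of level $i$, and a lifting of types from
  level $i$ to level $i+1$, with a definitional bijection between the
  terms of a type and those of its lift;
\item at each level, {\em connectives} $\top$, $\wedge$, $\supset$;
\item a well-ordered set of constants, each with a closed type formed
  from earlier ones, which includes function extensionality and the
  univalence of every $\U_i$.
\end{itemize}

We leave lifts implicit, and write $A\times B$ and $A\A B$ for
non-dependent sums and products. The connectives have the same rules
as $1$, $\times$ and $\A$, but are distinct primitive symbols, like the
conjunction of \cite{blanqui}. They matter only for
Theorem~\ref{thm-dich}. Finite types, among them the booleans $2$, and
binary sums are definable from $\N$. The constants may postulate
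excluded middle, choice, resizing, or higher inductive types with
propositional computation rules.

An extension of $\T$ by definitional equations is {\em conservative}
if every type of $\T$, in a context of $\T$, that is inhabited in the
extension is inhabited in $\T$. It is {\em inconsistent} if
$\Id_\N(0,S0)$ is inhabited.

\section{Types modulo}

Figure~\ref{fig-laws} gives a set $\cL$ of {\em laws}. The types in a
law are all of one level, which is arbitrary. Since types are terms of
a universe, the laws hold under any function on types. The equations
between terms say that the evident isomorphism is the identity, or, for
identity types, that it preserves reflexivity. For instance, the first
projection of $(A\times B)\times C$ sends $(a,(b,c))$ to $(a,b)$.

\begin{figure}[ht]
\caption{The laws $\cL$\label{fig-laws}}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l}
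(assoc) &
$\Sigma z{:}(\Sigma x{:}A.\,Bx).\,Cz\equiv\Sigma x{:}A.\,\Sigma y{:}Bx.\,C(x,y)$\\
& $((a,b),c)\equiv(a,(b,c))$\\
(left) & $\Sigma x{:}1.\,Bx\equiv B{*}$ \qquad $(*,b)\equiv b$\\
(right) & $A\times 1\equiv A$ \qquad $(a,*)\equiv a$\\
(curry) &
$\Pi z{:}(\Sigma x{:}A.\,Bx).\,Cz\equiv\Pi x{:}A.\,\Pi y{:}Bx.\,C(x,y)$\\
& $\lambda z.\,cz\equiv\lambda x.\lambda y.\,c(x,y)$\\
(dom) & $\Pi x{:}1.\,Bx\equiv B{*}$ \qquad $\lambda x.\,bx\equiv b{*}$\\
(cod) & $A\A 1\equiv 1$\\
(distr) &
$\Pi x{:}A.\,\Sigma y{:}Bx.\,Cxy\equiv
 \Sigma f{:}(\Pi x{:}A.\,Bx).\,\Pi x{:}A.\,Cx(fx)$\\
& $\lambda x.\,(bx,cx)\equiv(\lambda x.\,bx,\lambda x.\,cx)$\\
(id-$1$) & $\Id_1(a,a')\equiv 1$\\
(id-$\times$) &
$\Id_{A\times B}((a,b),(a',b'))\equiv\Id_A(a,a')\times\Id_B(b,b')$\\
& $\refl_{(a,b)}\equiv(\refl_a,\refl_b)$\\
(id-$\Pi$) &
$\Id_{\Pi x:A.Bx}(f,g)\equiv\Pi x{:}A.\,\Id_{Bx}(fx,gx)$\\
& $\refl_f\equiv\lambda x.\,\refl_{fx}$
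\end{tabular}
\end{figure}

{\em Simple types} are built from variables with $1$, $\times$ and
$\A$. To add an equation $l=r$ between simple types is to add all its
instances as definitional equations between types, and no equation
between their terms. A simple type is {\em linear} if no variable
occurs twice in it.

A {\em normal form} is a finite list of {\em factors} $w\A x$, where
the {\em premise} $w$ is a normal form and the {\em head} $x$ is a
variable. The normal form $\nf(x)$ has one factor, with empty premise
and head $x$. The list $\nf(1)$ is empty, $\nf(l\times r)$ is the
concatenation of $\nf(l)$ and $\nf(r)$, and $\nf(l\A r)$ is obtained by
putting $\nf(l)$ in front of the premise of each factor of $\nf(r)$.
Lists being read as products, the first seven laws identify every
simple type with its normal form.

We use two theorems of Soloviev \cite{soloviev} (see also \cite{bdl}).
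First, if two simple types have the same cardinality under every
assignment of finite sets to the variables, then their normal forms
agree up to permutations of factors, at all depths. Thus the first
seven laws and commutativity axiomatize the isomorphism of simple
types. Second, two parallel morphisms of the free cartesian closed
category are equal if they are equal under every such assignment.

{\em Formulas} are built from variables with $\top$, $\wedge$ and
$\supset$. An {\em isomorphism} is a triple $(l,r,\alpha)$ where $l$
and $r$ are formulas and $\alpha:l\to r$ is invertible in the free
cartesian closed category. Given a set $\cS$ of isomorphisms, $\T+\cS$
is $\T$ with all the instances of $l\equiv r$ and $\alpha\,a\equiv a$.
A {\em step} replaces, inside a formula, an instance of $l$ by the
corresponding instance of $r$, or conversely. It induces an isomorphism
between the two formulas. Following Mac Lane \cite{maclane}, we call
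$\cS$ {\em coherent} if every sequence of steps from a formula to
itself induces the identity.

For example, the swap $X\wedge Y\to Y\wedge X$ is not coherent, because
of its instance $X=Y$. But the swap
$X\wedge(X\supset X)\to(X\supset X)\wedge X$ is coherent. Indeed, its
steps preserve sizes and only exchange conjuncts of different sizes.
So they commute with the isomorphism that puts the smaller conjunct
first in every conjunction whose two conjuncts differ in size.

\section{Conditions of conservativity}

We can now state the results. The metatheory is ZFC with $\omega+1$
inaccessible cardinals.

\begin{theorem}[Conservativity]\label{thm-laws}
The theory $\T+\cL$ is conservative over $\T$.
\end{theorem}

\begin{theorem}[Maximality]\label{thm-max}
\begin{enumerate}
\item Adding $X\times Y=Y\times X$ to $\T$ is inconsistent.
\item Let $l$ and $r$ be simple types with $l$ linear. If
  $\nf(l)=\nf(r)$, then $l=r$ holds in $\T+\cL$. Otherwise, adding it
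  to $\T+\cL$ is inconsistent.
\end{enumerate}
\end{theorem}

Hence, if $\T$ is consistent, a set of axioms of type isomorphism, taken
among the first seven laws and commutativity, is conservative if and
only if it omits commutativity.

\begin{theorem}[Dichotomy]\label{thm-dich}
Let $\cS$ be any set of isomorphisms between formulas. If $\cS$ is
coherent, then $\T+\cS$ is conservative over $\T$. Otherwise, $\T+\cS$
is inconsistent.
\end{theorem}

Univalence cannot be dropped from Theorem~\ref{thm-laws}. The laws prove
$\Id_{\U_0}(A\times 1,A)$, which fails in the usual set-theoretic
model. The same remark applies to Theorem~\ref{thm-dich}.

\section{Presheaves and universes}

Let $\cC$ be the category of contexts and substitutions of $\T$, and
let $\y$ be the Yoneda embedding. The types of level $i$ form a presheaf
$\Ty_i$, and the terms form a family $\Tm$ over it. The formers of $\T$
are operations on these presheaves, with isomorphisms such as
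$\Tm(\Pi AB)\cong\prod_{a:\Tm A}\Tm(Ba)$ and $\Tm\,\U_i\cong\Ty_i$. We
write $\PSh(\cC)$ for the $\infty$-category of presheaves of spaces
\cite{lurie}, in which presheaves of sets are the discrete objects.

Our universes will record no fibration structure. So we need being a
fibration to be a local property, which is not the case over an
arbitrary category \cite{shulman}. We therefore begin by replacing
$\cC$ with a preorder, in the manner of the localic covers of Joyal and
Moerdijk \cite{joyal}.

\begin{lemma}\label{lem-cover}
There are a preorder $\cP$ with a greatest element, and a functor
$p:\cP\to\cC$ sending this element to the empty context, such that
$p^*:\PSh(\cC)\to\PSh(\cP)$ preserves dependent products.
\end{lemma}

\begin{proof}
Take a set of {\em names} $n$, each with a context $\Gamma_n$, so that
every context has infinitely many names. An object $d$ of $\cP$ is a
context $pd$, a finite set $N_d$ of names, and a jointly monic family
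of substitutions $d_n:pd\to\Gamma_n$ for $n\in N_d$. A morphism
$d'\to d$ exists only if $N_d\subseteq N_{d'}$, and is then a
substitution $g:pd'\to pd$ with $d_ng=d'_n$ for all $n\in N_d$. There
is at most one such $g$. The empty context with no names is the
greatest element.

The value of a dependent product at an object is a space of sections
over the slice at that object. So it suffices to show that restriction
along $q:\cP/d\to\cC/pd$ is fully faithful, that is, that the counit
$q_!q^*\to\mathrm{id}$ is invertible. Both functors preserve colimits,
so we check this on representables. It says that, for each
$u:\Theta\to\Xi$ in $\cC/pd$, the preorder $F$ of factorizations
$\Theta\stackrel{\alpha}{\to}qd'\stackrel{\beta}{\to}\Xi$ of $u$ is
weakly contractible.

Let $n\notin N_d$ be a name with $\Gamma_n=\Xi$. Let $o_n\in F$ have
context $\Xi$, the names of $d$ with their substitutions composed with
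$\Xi\to pd$, and the name $n$ with the identity; its factorization is
$(u,\mathrm{id})$. Let $F_n\subseteq F$ consist of the objects that do
not use $n$. Adding the name $n$ with the substitution $\beta$ defines
a monotone map $r:F_n\to F$. We have $r(x)\le x$ through the identity
and $r(x)\le o_n$ through $\beta$. Hence the inclusion of $F_n$ in $F$
is null-homotopic. Since $F$ is not empty and each of its finite
subsets lies in some $F_n$, it is weakly contractible.\qed
\end{proof}

The functor $p^*$ also preserves limits and colimits. So $p^*\Ty_i$ and
$p^*\Tm$ carry the operations of $\T$ and satisfy its equations
strictly. We omit $p^*$ from the notation.

Let $\cE$ be the category of presheaves of sets on
$\cB=\cP\times\Delta$, that is, of simplicial presheaves on $\cP$. We
write $x|f$ for the restriction of an element $x$ along a morphism $f$.
The injective model structure on $\cE$ presents $\PSh(\cP)$. Its
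cofibrations are the monomorphisms, its weak equivalences are
objectwise, and its fibrations are in particular objectwise Kan
fibrations. Every map between discrete objects is a fibration, and so is
the inclusion of a subobject that is objectwise a union of components,
because trivial cofibrations are bijective on components.

Fix inaccessible cardinals $\kappa_0<\kappa_1<\cdots$, with $\kappa_0$
large enough with respect to $\cC$. A map is {\em $\kappa$-small} if
each of its fibres has fewer than $\kappa$ elements. A {\em
$\kappa$-universe} is a $\kappa$-small fibration $\El\to\cV$ with the
following {\em extension property}: for every $\kappa$-small fibration
$X\to B$ and every subobject $A\subseteq B$, every presentation of the
restriction $X_A$ as a pullback of $\El$ extends to such a presentation
of $X$.

We use the following results of Shulman \cite[\S\S5, 6, 8]{shulman}. The
fibrations of $\cE$ interpret $1$, $\Sigma$, $\Pi$ with function
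extensionality, and identity types, for which we take the path objects
$X^{\Delta^1}$. For each $i$, there is a $\kappa_i$-universe that is
fibrant and univalent.

\begin{lemma}\label{lem-local}
\begin{enumerate}
\item Every monomorphism of $\cE$ is a transfinite composite of
  pushouts of monomorphisms with representable codomain.
\item A map is a fibration if its pullbacks to representables are.
\item Every $\kappa_i$-universe is fibrant and univalent.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $A\subsetneq B$. Choose $b\in B(d)_n\setminus A(d)_n$ with $n$
minimal, and let $K\subseteq\y d\times\Delta^n$ be the preimage of $A$
under $b$. An element outside $K$ is given by some $d'\le d$ and some
$\theta:[m]\to[n]$. By minimality, $\theta$ is surjective and $b|d'$ is
non-degenerate. By the Eilenberg--Zilber lemma, and since $\cP$ is a
preorder, $b$ is injective outside $K$. So the union of $A$ and the
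image of $b$ is a pushout of $K\subseteq\y d\times\Delta^n$. We iterate.

(2) Such a map $X\to B$ is an objectwise Kan fibration. Factor it into a
trivial cofibration $X\to X'$ and a fibration $X'\to B$. Being an
objectwise equivalence of Kan fibrations, $X\to X'$ remains a trivial
cofibration after any change of base. We build a retraction $X'\to X$
over $B$ along a decomposition of $\emptyset\subseteq B$ given by (1).
At a cell $K\subseteq Y$, the retraction is known on $X'_K\cup X_Y$. The
inclusion of this object in $X'_Y$ is a trivial cofibration and
$X_Y\to Y$ is a fibration, so the retraction extends. Thus $X\to B$ is a
retract of a fibration.

(3) Let $\cV$ be a $\kappa_i$-universe and $\cV'$ be Shulman's. Let $Z$
be the presheaf of triples formed by an element of $\cV$, an element of
$\cV'$ and an isomorphism between the families that they classify. By
the two extension properties, $Z\to\cV$ and $Z\to\cV'$ are trivial
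fibrations. So $Z$ is fibrant, and so is its retract $\cV$. The two
universal families have isomorphic pullbacks to $Z$, so $\cV$ is
univalent.\qed
\end{proof}

\section{Strict universes}

An {\em interpretation of the formers} in a universe $\cV$ gives a code
for each of $1$, $\Sigma$, $\Pi$, $\Id$, $\top$, $\wedge$ and
$\supset$, as a map from the object of its parameters to $\cV$. For
$\Sigma$, the parameters are $a\in\cV$ and $b:\El\,a\to\cV$. It also
gives an isomorphism between $\El$ of that code and the corresponding
construction on fibrations. Interpretations exist by the extension
property. The difficulty is to satisfy equations strictly.

\begin{proposition}\label{prop-laws}
For each $\kappa=\kappa_i$, there is a $\kappa$-universe with at most
$\kappa$ elements and an interpretation of the formers satisfying $\cL$.
\end{proposition}

\begin{proof}
{\bf The monoid.} For $c\in\cB$, let $I(c)$ be the set of elements of
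$\Delta^1$ at $c$, and $I(c)^*$ the set of their finite sequences. We
define sets $M(c)$ and $W(c)$ as the least solution of the following
equations. First,
\[
W(c)=\prod_{f:c'\to c}M(c').
\]
Second, $M(c)$ is the set of functions from {\em addresses}
$(w,s)\in W(c)\times I(c)^*$ to finite words over the alphabet $\kappa$,
whose value is a non-empty word at fewer than $\kappa$ addresses. We
identify such a function with its graph on these addresses. Since
$\kappa$ is inaccessible, the solution is reached after $\kappa$
iterations and has at most $\kappa$ elements.

Concatenating words address by address makes $M(c)$, and so $W(c)$, a
left-cancellative monoid. Its unit is written $\varepsilon$. With
$(w|g)_f=w_{gf}$, $W$ is a presheaf of monoids.

{\bf The universe.} A {\em labelling} of a map $X\to B$ is an arbitrary
family of functions $X(c)\to M(c)$, written $x\mapsto\ov{x}$. No
naturality is required. It induces the natural map $X\to W$ given by
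$[x]=(\ov{x|f})_f$, and every natural map arises in this way. The
labelling is a {\em coding} if, for $x$ and $x'$ in the same fibre and
any $u$ and $u'$,
\[
[x]\,u=[x']\,u'\quad\mbox{implies}\quad x=x'.
\]
Then also $u=u'$. A coding embeds $X$ in $B\times W$.

Let $\cV(c)$ be the set of subpresheaves of $\y c\times W$ whose first
projection is a $\kappa$-small fibration and whose second projection is
a coding. It has at most $\kappa$ elements. Let
$\El\subseteq\cV\times W$ be the membership relation. By
Lemma~\ref{lem-local}(2), $\El\to\cV$ is a fibration. Presenting a
$\kappa$-small fibration as a pullback of $\El$ is the same as giving a
coding of it.

For the extension property, suppose that $X\to B$ is coded over
$A\subseteq B$. For $x$ over an element $b\notin A$, let $\ov{x}$ be
empty except at the address $(\varepsilon,())$, where it is a one-letter
word, different letters being used for different elements of the fibre
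over $b$. Since $A$ is closed under restriction, $[x]$ is unchanged over
$A$. The fibres outside $A$ satisfy the coding condition by comparison
of first letters.

{\bf The formers.} Let $X\to B$ and $Y\to X$ be coded. We label the
elements of the unit type, of $\Sigma_XY$, of $\Pi_XY$ and of the path
object of $X$, respectively, by
\begin{align*}
\ov{*}&=\varepsilon, &
\ov{(x,y)}&=\ov{x}\;\ov{y},\\
\ov{\varphi}\,([x]w,s)&=\ov{\varphi x}\,(w,s), &
\ov{\pi}\,(w,js)&=\ov{\pi j}\,(w,s).
\end{align*}
Here $\varphi$ and $\pi$ lie over $b\in B(c)$, $x$ ranges over the fibre
of $X(c)$ over $b$, $j$ ranges over $I(c)$, and the labels are empty at
all other addresses. The third clause is unambiguous, because an element
of $W(c)$ is of the form $[x]w$ in at most one way. Note that
$\ov{\varphi}$ records only the values of $\varphi$ at the object $c$.
The other values are recorded in the other components of $[\varphi]$.

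These labellings are codings. For pairs, $[(x,y)]=[x][y]$, and we use
the coding condition of $X$, then cancellation, then that of $Y$. For
functions, assume $[\varphi]u=[\varphi']u'$. We must show
$(\varphi|f)x=(\varphi'|f)x$ for all $f$ and $x$. Since the assumption
can be restricted along $f$, we may take $f$ to be the identity. For
$v\in W(c)$, define $v^x\in W(c)$ by
\[
(v^x)_g(w,s)=v_g([x|g]\,w,s).
\]
The map $v\mapsto v^x$ is a monoid homomorphism, and
$[\varphi]^x=[\varphi x]$ because $(\varphi|g)(x|g)=(\varphi x)|g$. So
$[\varphi x]u^x=[\varphi'x]u'^x$, and $\varphi x=\varphi'x$. For paths,
the argument is the same with $(v^j)_g(w,s)=v_g(w,(j|g)s)$.

The labellings commute with change of base, so they define codes for
$1$, $\Sigma$, $\Pi$ and $\Id$. We interpret the connectives as $1$,
$\times$ and $\A$.

{\bf The laws.} The two sides of each law are related by a canonical
isomorphism of presheaves, which preserves constant paths in the last
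three cases. If it preserves labels, then the two sides have the same
image in $B\times W$, and the isomorphism is the identity of this image.
This gives both the equation between types and the one between terms.
It remains to compare the labels.
\begin{itemize}
\item (assoc), (left), (right) are the laws of a monoid.
\item (curry): both labels send $([x][y]w,s)$ to
  $\ov{\varphi(x,y)}(w,s)$.
\item (dom) holds because $[*]=\varepsilon$. In (cod) and (id-$1$), all
  labels are $\varepsilon$.
\item (distr): both labels send $([x]w,s)$ to the concatenation of
  $\ov{bx}(w,s)$ and $\ov{cx}(w,s)$. The case of (id-$\times$) is the
  same, at the addresses $(w,js)$.
\item (id-$\Pi$): both labels send $([x]w,js)$ to $\ov{\pi jx}(w,s)$.
\end{itemize}
In each case, both labels are empty at the remaining addresses.\qed
\end{proof}

\begin{proposition}\label{prop-coh}
If $\cS$ is coherent then, for each $\kappa=\kappa_i$, there is a
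$\kappa$-universe with at most $\kappa$ elements and an interpretation
of the formers satisfying $\cS$.
\end{proposition}

\begin{proof}
Call {\em partial universe} a $\kappa$-small fibration $\El\to V$ with
an interpretation of the three connectives satisfying $\cS$, in which
each $V(c)$ is the free algebra, for the equations $l=r$ of $\cS$, on a
given set $G(c)$. Suppose that $X\to B$ is a $\kappa$-small fibration
whose restriction to $A\subseteq B$ is presented as a pullback of $\El$.
We embed $V$ in a partial universe $V'$ over which this presentation
extends.

Glue the two families over $Y=V\sqcup_AB$. Let $Z(c)$ be the set of
formulas with variables in $Y(c)$. Interpreting $z\in Z(c)$ in the
cartesian closed category $\cE/\y c$ gives a fibration $X_z$, and this
defines a family over $Z$. Consider the steps of $\cS$, and also the
{\em table steps}, which exchange a subformula $\top$, $v\wedge v'$ or
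$v\supset v'$, where $v,v'\in V(c)$, with its value in $V(c)$. Steps are
stable under restriction, and each of them induces an isomorphism
between the corresponding fibrations. Let $V'$ be the quotient of $Z$
by the steps. Then $V'(c)$ is free on
$G'(c)=G(c)\sqcup(B(c)\setminus A(c))$. It contains $V(c)$ as a retract,
as one sees by sending the new generators to $\top$.

Every loop of steps induces the identity. To see this, choose for each
$v\in V(c)$ a formula $t_v$ over $G(c)$ with value $v$. The structure
of $V$ gives an isomorphism $\El\,v\cong X_{t_v}$. Substitute $t_v$ for
$v$ throughout the loop. A step of $\cS$ remains one, and is compatible
with these isomorphisms since $\alpha$ is natural with respect to
isomorphisms. The two ends of a table step become formulas that differ
by two representatives of one element of the free algebra $V(c)$. They
are thus linked by steps of $\cS$, which are compatible with the
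isomorphisms since $V$ satisfies $\cS$. So the isomorphism induced by
the loop is conjugate to one induced by a loop of steps of $\cS$ over
$G'(c)$. The latter is the identity by coherence.

The steps therefore define a descent datum along the epimorphism
$Z\to V'$. The family descends to $V'$, where it is a fibration by
Lemma~\ref{lem-local}(2). The interpretation of the connectives descends
too, extends that of $V$, and satisfies $\cS$ by construction.

The same argument, with $Y=\emptyset$ and no table steps, gives a first
partial universe. Unions of chains of the above extensions are partial
universes. At each successor stage, take for $A\subseteq B$ the
coproduct of all the extension problems with representable codomain,
up to isomorphism. There are at most $\kappa$ of them. After $\lambda$
stages, with $\lambda$ regular and $|\cB|<\lambda<\kappa$, all such
problems are solved. The extension property follows from
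Lemma~\ref{lem-local}(1), and provides codes for the other formers.\qed
\end{proof}

\section{Conservativity proof}

Let $\T'$ be $\T+\cL$, or $\T+\cS$ with $\cS$ coherent, and let $\cV_i$
be the universes given by the corresponding proposition. We cut out of
$\cV_i$ the types that come from the syntax, and show that they form a
model of $\T'$ in which no new type of $\T$ is inhabited.

We reason in the homotopy type theory of $\cE$. The symbol $=$ denotes
its identity types, and we say {\em strictly} for equality of morphisms.
Each construction is performed once, over the object of its parameters,
so that it is stable under substitution.

In $\PSh(\cC)$ and in $\PSh(\cP)$, call a type $X$ {\em null} if the
diagonal $X\to(\Tm K\to X)$ is an equivalence for every type $K$ of
$\T$ that is equipped with a proof of contractibility. The null types
form a modality $\md$ with unit $\eta$ \cite[\S2.3, App.~A]{rss}. A type
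$X$ is {\em connected} if $\md X$ is contractible, and a map is
connected if its fibres are. We use the following standard facts.
\begin{itemize}
\item Null types are closed under $\Sigma$, identity types and arbitrary
  products. Connected types are closed under $\Sigma$.
\item Sections of a null family extend uniquely along a connected map.
  A connected map into a null type is a reflection.
\item The connected maps are generated by the base changes of the maps
  $\Tm K\to1$ under composition, pushouts and colimits. The small object
  argument shows that $\md$ preserves $\kappa_i$-smallness.
\end{itemize}
The generators have sections, so {\em connected maps are objectwise
surjective on components}. The functor $p^*$ preserves connected maps,
and it preserves null families by Lemma~\ref{lem-cover}. Hence it
commutes with $\md$. We write $|A|$ for $\md\Tm A$.

\begin{lemma}\label{lem-mod}
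\begin{enumerate}
\item For $A:\Ty_i$ and $B:\Tm A\to\Ty_j$, the map
  $\prod_a\Tm(Ba)\to\prod_a|Ba|$ is connected.
\item There is a family $F$ of null types over $\md\Ty_i$ with
  $F(\eta A)\simeq|A|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements are preserved by $p^*$, so we work in $\PSh(\cC)$. There
the generating connected maps are the projections
$\y(\Gamma.K)\to\y\Gamma$.

(1) It suffices to show that, for $A\in\Ty_i(\Gamma)$, the dependent
product along $\y(\Gamma.A)\to\y\Gamma$ preserves connected maps. This
functor sends $X$ to $\Theta\mapsto X(\Theta.A)$, so it preserves
colimits. We may thus consider a generator $\y(\Xi.K)\to\y\Xi$ over
$\Gamma.A$. A map from $\y\Theta$ to the codomain of its image is given
by a substitution $\sigma:\Theta.A\to\Xi$. The pullback of the image
along this map is $\y(\Theta.\Pi A(K\sigma))\to\y\Theta$. This is a
generator, by function extensionality.

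(2) Call a presheaf on $\cC/\Gamma$ {\em invariant} if it inverts every
morphism whose underlying substitution is a section
$\Theta\to\Theta.K$, with $K$ contractible. It then inverts the
projections $\Theta.K\to\Theta$ too, so it is a null family over
$\y\Gamma$. Let $O(\Gamma)$ be the space of $\kappa_0$-small invariant
presheaves on $\cC/\Gamma$. Then $O$ is a subobject of the object
classifier.

We claim that $O$ is null, that is, that $O(\Gamma)\to O(\Gamma.K)$ is
an equivalence. This map is restriction along the functor
$\cC/\Gamma.K\to\cC/\Gamma$, which has the right adjoint
$\Theta\mapsto\Theta.K$. The right adjoint sends a section
$\Theta\to\Theta.K'$ to a morphism $\Theta.K\to\Theta.K'.K$. The
composite of the latter with a section $\Theta\to\Theta.K$ is a section
for the contractible type $\Sigma K'K$. By two-out-of-three, restriction
along the right adjoint preserves invariance. The unit of the adjunction
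is a section and its counit is a projection, so invariant presheaves
invert both. The claim follows.

Next, the family $A\mapsto|A|$ is invariant. This means that, for $K$
contractible, $k:\Tm K$ and $B:\Tm K\to\Ty_i$, the evaluation
$\prod_z|Bz|\to|Bk|$ is an equivalence. By (1), it is the reflection of
the evaluation $\Tm(\Pi KB)\to\Tm(Bk)$, which comes from an equivalence
of $\T$. Now a term of $\Id_A(a,b)$ yields $\eta a=\eta b$, because
every map from $\Tm(\Sigma y.\,\Id_A(a,y))$ to $|A|$ is constant. So an
equivalence of $\T$ and its quasi-inverse have mutually inverse
reflections.

The family is therefore classified by a map $\Ty_i\to O$. Since $O$ is
null, this map extends to $\md\Ty_i$.\qed
\end{proof}

\begin{definition}[Realization]
A relation $R$ between $\Tm A$ and a null type $X$ is a {\em
realization} of $A$ by $X$ if $\sum_xR(a,x)$ is contractible for all
$a$, and $\sum_aR(a,x)$ is connected for all $x$.
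\end{definition}

In other words, $R$ is the graph of a reflection. By univalence in
$\cE$, the type of realizations of $A$ by $X$ is equivalent to
$|A|\simeq X$.

\begin{lemma}\label{lem-closure}
Let $R$ realize $A$ by $X$. Let $Y$ be a family over $X$ and, for each
$r:R(a,x)$, let $R'_r$ realize $Ba$ by $Yx$.
\begin{enumerate}
\item The relation $\sum_{r:R(a,x)}R'_r(b,y)$ between $(a,b)$ and
  $(x,y)$ realizes $\Sigma AB$ by $\sum_xYx$.
\item The relation $\prod_{a,x}\prod_{r:R(a,x)}R'_r(fa,gx)$ between $f$
  and $g$ realizes $\Pi AB$ by $\prod_xYx$.
\item For $r:R(a,x)$ and $s:R(b,y)$, there is a realization of
  $\Id_A(a,b)$ by $x=y$. When $(b,y,s)$ is $(a,x,r)$, it relates $\refl$
  to $\refl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $Yx$ is null, since every $x$ is merely related to some $a$.
Statement (1) follows from the closure of contractible, connected and
null types under $\Sigma$.

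(2) Fix $f$, and let $H_x=\sum_aR(a,x)$. For $(a,r):H_x$, let
$h_x(a,r):Yx$ be the element related to $fa$. The type of the $g$
related to $f$ is equivalent to
$\prod_x\sum_{y:Yx}\prod_{w:H_x}(h_xw=y)$. It is contractible because
$H_x$ is connected and $Yx$ is null. Now fix $g$, and let $(x_a,r_a)$ be
the centre of $\sum_xR(a,x)$. The type of the $f$ related to $g$ is
equivalent to $\prod_a\sum_bR'_{r_a}(b,gx_a)$. Up to the equivalences
$Yx_a\simeq|Ba|$, this is a fibre of the map of Lemma~\ref{lem-mod}(1),
so it is connected.

(3) Fix $(a,x,r)$. The projection $(b,y,s)\mapsto y$ is connected, so
the map $(b,y,s)\mapsto\eta(\Id_A(a,b))$ extends along it to
$X\to\md\Ty_i$. Composing with $F$, we get a null family $Z$ over $X$
and connected maps $\zeta:\Tm(\Id_A(a,b))\to Zy$. The resulting map
\[
\textstyle\sum_{b,y,s}\Tm(\Id_A(a,b))\longrightarrow\sum_yZy
\]
is a composite of two connected maps. Its domain is equivalent to
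$\Tm(\Sigma b.\,\Id_A(a,b))$, which is connected, and its codomain is
null. So $\sum_yZy$ is contractible. Hence there are equivalences
$Zy\simeq(x=y)$ sending $\zeta(\refl)$ to $\refl$. We take the graph of
their composite with $\zeta$.\qed
\end{proof}

Let $\cV_i^\circ\subseteq\cV_i$ be, objectwise, the union of the
components that meet the image of the map $\Ty_i\to\cV_i$ classifying
$A\mapsto|A|$. It is fibrant. For $A:\Ty_i$ and $X:\cV_i^\circ$, let
$\Real_i(A,X)$ be the type of the realizations of $A$ by $\El\,X$ with
values in $\cV_i$.

\begin{lemma}\label{lem-univ}
The relation $\Real_i$ realizes $\U_i$ by $\cV_i^\circ$. Moreover,
$\cV_i^\circ$ is strictly closed under the interpretation of the
formers.
\end{lemma}

\begin{proof}
Let $A:\Ty_i$. The type $A\simeq B$ is built with $\Sigma$, $\Pi$ and
$\Id$. So, by Lemma~\ref{lem-closure}, $\Sigma B{:}\U_i.\,A\simeq B$ is
realized by $\sum_{u:\md\Ty_i}(F(\eta A)\simeq Fu)$. The former is
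contractible in $\T$ by univalence, hence the latter is contractible.
Since $\eta$ is surjective, $\sum_u(Fu_0\simeq Fu)$ is contractible for
all $u_0$. Thus $F:\md\Ty_i\to\cV_i$ is an embedding, and its image is
$\cV_i^\circ$. So $A\mapsto|A|$ is a reflection $\Ty_i\to\cV_i^\circ$.
By univalence of $\cV_i$, $\Real_i$ is its graph.

Let $X:\cV_i^\circ$ and $Y:\El\,X\to\cV_i^\circ$. There merely exists a
type $A$ realized by $X$. By Lemma~\ref{lem-closure}(2), applied to
$A\A\U_i$, there merely exists a family $B$ realized by $Y$. Then the
sum and the product of $Y$ over $X$ realize $\Sigma AB$ and $\Pi AB$.
For identity types, any two elements of $X$ are merely related to terms
of $A$, and we use Lemma~\ref{lem-closure}(3). The unit type realizes
$1$, and the connectives are special cases. So the codes lie in
components of $\cV_i^\circ$, that is, in $\cV_i^\circ$.\qed
\end{proof}

The next lemma provides the computation rules of the eliminators. An
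{\em algebra} is an object $Q$ of $\cE$ with maps $0:1\to Q$ and
$S:Q\to Q$. It is {\em ranked} if $(0,S):1+Q\to Q$ is a monomorphism and
its elements have ordinal ranks with
$\rho(m|f)\le\rho(m)<\rho(Sm)$.

\begin{lemma}\label{lem-strict}
\begin{enumerate}
\item Every $\kappa_0$-small algebra $Q$ receives a homomorphism, which
  is a trivial fibration, from a $\kappa_0$-small ranked algebra.
\item Let $Z\to B$ be a fibration and $z$ a section of it over
  $A\subseteq B$. If some section over $B$ is homotopic to $z$ over $A$,
  then some section strictly extends $z$.
\item Let $Q$ be ranked and $Z\to H\times Q$ be a fibration, with
  $z:Z(h,0)$ and $\sigma:Z(h,m)\to Z(h,Sm)$. If there is a section $f$
  with $f(h,0)=z$ and $f(h,Sm)=\sigma(f(h,m))$, then there is one
  satisfying these equations strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Apply the small object argument, in the category of algebras, to the
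map from the initial algebra to $Q$ and to the free homomorphisms on
monomorphisms with representable codomain. By Lemma~\ref{lem-local}(1),
the resulting map to $Q$ is a trivial fibration. At each object of
$\cB$, attaching a cell freely adds generators. So each element is
$S^kg$ for a unique $k$ and a unique $g$, which is $0$ or a generator.
Give it the rank $\omega\cdot\alpha+k$, where $\alpha$ is the stage at
which $g$ appears. A generator restricts either to a generator of the
same stage or to an element of an earlier stage, so restriction does not
increase ranks.

(2), (3) Let $f$ be the given section. The family
$\hat Z(b)=\sum_{y:Zb}(y=fb)$ is a trivial fibration. The homotopies
lift $z$ and $\sigma$ to operations on $\hat Z$ whose first components
are strictly $z$ and $\sigma$. We may thus assume that $Z$ is a trivial
fibration, and (2) follows by lifting.

For (3), let $Q_\alpha$ be the subobject of the elements of rank less
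than $\alpha$. We define a strict solution over $H\times Q_\alpha$ by
induction, taking unions at limits. On the elements of $Q_{\alpha+1}$ of
the form $0$ or $Sm$, the equations prescribe it, since $m\in Q_\alpha$.
This prescription is unambiguous and natural because $(0,S)$ is monic,
and it agrees with the solution over $Q_\alpha$. We extend it from the
union of these two subobjects by lifting.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-laws} and of the first half of
Theorem~\ref{thm-dich}]
We build two categories with families. In $\cD$, contexts are the
objects of $\cE$, types of level $i$ are maps into $\cV_i^\circ$, and
terms are sections of $\El$. In the glued category $\cG$ \cite{gluing},
a context consists of $\Gamma\in\cC$, of $\Gamma'\in\cE$ and of an
object $\Gamma^\bullet$ over $\y\Gamma\times\Gamma'$. A type is a triple
$(A,X,R)$, where $A$ is a type over $\Gamma$, $X$ is a type over
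$\Gamma'$, and $R$ is a section of $\Real_i(A,X)$ over $\Gamma^\bullet$.
A term is a triple $(a,x,r)$ with $r:R(a,x)$. We make $\cD$ a model of
$\T'$ and $\cG$ a model of $\T$, so that the projections from $\cG$ to
$\cC$ and to $\cD$ preserve the structure of $\T$ strictly. For $\cG$,
it remains in each case to give the third component.

{\bf Unit, sums, products and connectives.} In $\cD$, we use the
interpretation in $\cV_i$, which restricts to $\cV_i^\circ$ by
Lemma~\ref{lem-univ}. In $\cG$, we use the unit relation and the
relations of Lemma~\ref{lem-closure}(1,2), with the pairing and
abstraction of $\cE$. The $\beta$ and $\eta$ rules hold strictly.

{\bf Universes.} A lift is interpreted by classifying the same fibration
and the same relation at the next level. We interpret $\U_i$ by
classifying $\cV_i^\circ$, which is $\kappa_{i+1}$-small, and the
relation $\Real_i$. By Lemma~\ref{lem-univ}, the code of $\cV_i^\circ$
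lies in $\cV_{i+1}^\circ$. In both models, the terms of $\U_i$ are in
bijection with the types of level $i$.

{\bf Identity types.} In $\cD$, we use the interpretation in $\cV_i$,
with constant paths for $\refl$. The eliminator $J^\cD$ is obtained by
lifting against the trivial cofibration given by $\refl$. All the
equations added in $\T'$ now hold in $\cD$, since they hold in $\cV_i$.

In $\cG$, we use Lemma~\ref{lem-closure}(3). Fix $(a,x,r)$, a motive
$(P,Y,R')$ and a base case $(d,e,r')$. Let $\Omega$ be the type of the
tuples $w=(b,y,s,\pi,q,t)$, where $s:R(b,y)$ and $t$ relates
$\pi:\Tm(\Id_A(a,b))$ to $q:x=y$. It is equivalent to
$\Tm(\Sigma b.\,\Id_A(a,b))$, so it is connected. Let $o$ be its
reflexivity point. We need a section of
\[
Zw=R'_w(J(d,b,\pi),J^\cD(e,y,q))
\]
whose value at $o$ is strictly $r'$. Since $R'_w$ is a graph, $Zw$ is
equivalent to $hw=h'w$ for two sections $h$ and $h'$ of the family
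$w\mapsto Y(y,q)$. As $(y,q)$ ranges over a contractible type, this
family is equivalent to a constant null family. So evaluation at $o$ is
an equivalence on its sections, hence on their identity types. Thus
$\prod_wZw\to Zo$ is an equivalence, and we conclude by
Lemma~\ref{lem-strict}(2).

{\bf Natural numbers.} The type $|\N|$ is an algebra. Let
$\epsilon:Q\to|\N|$ be given by Lemma~\ref{lem-strict}(1). We interpret
$\N$ by $Q$ in $\cD$. By naturality of $\eta$, the object
$\sum_{a,x}(\eta a=\epsilon x)$ is an algebra over $\Tm\,\N\times Q$.
Applying Lemma~\ref{lem-strict}(1) to it gives a ranked algebra
$Q^\bullet$ and a fibration $Q^\bullet\to\Tm\,\N\times Q$ that is a
homomorphism and a realization. This interprets $\N$, $0$ and $S$ in
$\cG$.

At this point, $\cG$ is a model of the fragment of $\T$ without $\rec$
and constants. For each $j$, this fragment contains the closed type
\[
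\Pi P{:}\N\A\U_j.\,\Pi z.\,\Pi s.\;\Sigma f{:}(\Pi n.\,Pn).\;
\Id(f0,z)\times\Pi n.\,\Id(f(Sn),s\,n\,(fn)).
\]
It is inhabited in $\T$, and realized by its interpretation in $\cD$. So
this interpretation is inhabited, and Lemma~\ref{lem-strict}(3) gives a
strict recursor $\rec^\cD$.

For $\cG$, fix a motive $(P,Y,R')$ and the two cases. For $m:Q^\bullet$
over $(a,x)$, let $Zm=R'_m(\rec\,a,\rec^\cD x)$. The two cases give
$z:Z0$ and $\sigma:Zm\to Z(Sm)$. By Lemma~\ref{lem-closure}(2), some
$h:\prod_xYx$ is related to $\lambda a.\,\rec\,a$. So $Zm$ is equivalent
to $\bar Zx=(hx=\rec^\cD x)$, and $\bar Z$ is a type of $\cD$. The map
$Q^\bullet\to Q$ is connected and the family
$x\mapsto(\bar Zx\to\bar Z(Sx))$ is null, so $\sigma$ comes, up to
homotopy, from a section of this family. Applying $\rec^\cD$ to $\bar Z$
and pulling back to $Q^\bullet$, we get a section of $Z$ that satisfies
the two equations up to homotopy. Lemma~\ref{lem-strict}(3) makes them
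strict.

{\bf Constants.} We proceed along their order. If the type of a constant
$k$ is interpreted by $(A,X,R)$, we choose a global element of the
contractible type $\sum_xR(k,x)$. It interprets $k$ in both models.

{\bf Conclusion.} By abstracting the context, it suffices to consider a
closed type $A$ of $\T$ that is inhabited in $\T'$. By initiality, the
interpretation of $A$ in $\cG$ is of the form $(A,X,R)$, where $X$ is
its interpretation in $\cD$. Since $\cD$ is a model of $\T'$, $X$ has a
global element $x$. The type $\sum_aR(a,x)$ is connected, so it is not
empty at the greatest element of $\cP$. The first component of one of
its elements there is a closed term of $\T$ of type $A$.\qed
\end{proof}

\section{Inconsistency}

We use twice the following elementary fact. When its variables are
instantiated by finite types, a simple type or a formula is provably
equivalent to a finite type, by function extensionality, and simply
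typed terms provably denote the expected functions.

\begin{proof}[of Theorem~\ref{thm-max}]
For $k\ge0$, let $C_k[X]$ be $(\cdots(X\A2)\cdots)\A2$, with $k$ arrows.
We first show that an extension of $\T$ is inconsistent if
\begin{equation}\label{eq-swap}
C_k[X\times2]\equiv C_k[2\times X]
\end{equation}
holds for a variable $X:\U_0$. Let $\ell:\Id_{\U_0}(2,2)$ be the loop
that univalence associates with negation. By (\ref{eq-swap}), the
transports along $\ell$ in the two families are definitionally the same
endomap of $C_k[2\times2]$. But $\T$ proves that the first is induced by
$\mathit{not}\times\mathit{id}$ and the second by
$\mathit{id}\times\mathit{not}$, through $k$ successive precompositions.
It also proves that these maps differ, since boolean functions separate
the points of a finite set. With $k=0$, this gives (1).

For (2), the case $\nf(l)=\nf(r)$ is clear. If the normal forms do not
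agree up to permutations then, by Soloviev's first theorem, $l=r$
identifies two finite types of different cardinalities, which is
inconsistent. Assume therefore that they differ, but agree up to
permutations.

Since $l$ is linear, the factors of each list in $\nf(l)$ have distinct
heads. Moreover, each variable occurs in $\nf(l)$ at a single depth,
namely the number of arrows of $l$ in whose domain it lies. Both
properties pass to $\nf(r)$. Compare the two lists. If they have the
same sequence of heads, then two factors with the same head have
different premises, and we continue with these premises. We end with
heads $z_1,\ldots,z_k$, at depths $0,\ldots,k-1$, leading to two lists
in which some heads $x$ and $y$ occur in opposite orders.

Substitute $1$ for all the other variables. This deletes, at every
depth, the factors with any other head. Substitute also $2$ for each
$z_j$. By the laws, the equation becomes
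$C_k[x\times y]\equiv C_k[y\times x]$, of which (\ref{eq-swap}) is an
instance.\qed
\end{proof}

\begin{proof}[of the second half of Theorem~\ref{thm-dich}]
Suppose that a loop of steps induces an automorphism $\varphi$ other
than the identity. By Soloviev's second theorem, $\varphi$ is not the
identity for some finite sets. So $\T$ proves that it is not the
identity at the corresponding finite types. In $\T+\cS$, however, every
instance of an $\alpha$ is definitionally the identity. So is its
inverse and, by the $\eta$ rules, so is the map induced by any step.
Hence $\varphi\equiv\mathit{id}$.\qed
\end{proof}

\section{Conclusion}

Equations on connectives were excluded in \cite{blanqui} because of the
behaviour of commutativity. We have shown that, in univalent type
theory, commutativity is even contradictory, whereas the other laws of
$1$, $\Sigma$ and $\Pi$ and function extensionality can all be moved
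into conversion at no logical cost. For isomorphisms between formulas in
$\top$, $\wedge$ and $\supset$, coherence is the exact condition.

Several questions remain. We have not studied normalization or
type-checking for $\T+\cL$. A natural approach would be to rewrite
modulo (assoc), with the other laws oriented from left to right. Our
theory is predicative, so the Calculus of Algebraic Constructions itself
is not covered. Neither are laws for disjunction, because the Yoneda
embedding does not preserve sums. Finally, it would be interesting to
have an explicit translation of proofs from $\T+\cL$ to $\T$, which
might also remove the use of inaccessible cardinals.

\begin{thebibliography}{99}

\bibitem{aczel} P.~Aczel. On relating type theories and set theories.
In {\em TYPES 1998}, LNCS 1657.

\bibitem{hott-obs} T.~Altenkirch, A.~Kaposi and M.~Shulman. Towards
higher observational type theory. Abstract, {\em TYPES 2022}.

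\bibitem{ott} T.~Altenkirch, C.~McBride and W.~Swierstra. Observational
equality, now! In {\em PLPV 2007}.

\bibitem{awodey} S.~Awodey and C.~Newstead. Polynomial pseudomonads and
dependent type theory. arXiv:1802.00997, 2018.

\bibitem{blanqui} F.~Blanqui. Rewriting modulo in Deduction modulo. In
{\em RTA 2003}, LNCS 2706.

\bibitem{bocquet20} R.~Bocquet. Coherence of strict equalities in
dependent type theories. arXiv:2010.14166, 2020.

\bibitem{bocquet23} R.~Bocquet. Towards coherence theorems for
equational extensions of type theories. arXiv:2304.10343, 2023.

\bibitem{bdl} K.~Bruce, R.~Di~Cosmo and G.~Longo. Provable isomorphisms
of types. {\em Mathematical Structures in Computer Science} 2, 1992.

\bibitem{cavallo} E.~Cavallo and C.~Sattler. Eliminating reversals from
cubical type theories. arXiv:2605.15080, 2026.

\bibitem{cherradi} E.~M.~Cherradi. Interpreting type theory in a
quasicategory: a Yoneda approach. Preprint, 2022.

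\bibitem{diazcaro} A.~D\'{\i}az-Caro and G.~Dowek. Proof normalisation
in a logic identifying isomorphic propositions. In {\em FSCD 2019}.

\bibitem{dybjer} P.~Dybjer. Internal type theory. In {\em TYPES 1995},
LNCS 1158.

\bibitem{hofmann} M.~Hofmann. Conservativity of equality reflection over
intensional type theory. In {\em TYPES 1995}, LNCS 1158.

\bibitem{internal} Homotopy type theory as the internal language of
elementary $\infty$-toposes. arXiv:2612.10708, 2026.

\bibitem{isaev} V.~Isaev. Morita equivalences between algebraic
dependent type theories. arXiv:1804.05045, 2018.

\bibitem{joyal} A.~Joyal and I.~Moerdijk. Toposes as homotopy groupoids.
{\em Advances in Mathematics} 80, 1990.

\bibitem{gluing} A.~Kaposi, S.~Huber and C.~Sattler. Gluing for type
theory. In {\em FSCD 2019}.

\bibitem{kapulkin} K.~Kapulkin. Locally cartesian closed
quasi-categories from type theory. {\em Journal of Topology} 10, 2017.

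\bibitem{kl} K.~Kapulkin and P.~LeFanu Lumsdaine. The simplicial model
of univalent foundations (after Voevodsky). {\em Journal of the European
Mathematical Society} 23, 2021.

\bibitem{lurie} J.~Lurie. {\em Higher Topos Theory}. Princeton
University Press, 2009.

\bibitem{oury} N.~Oury. Extensionality in the Calculus of Constructions.
In {\em TPHOLs 2005}, LNCS 3603.

\bibitem{rss} E.~Rijke, M.~Shulman and B.~Spitters. Modalities in
homotopy type theory. {\em Logical Methods in Computer Science} 16(1),
2020.

\bibitem{shulman} M.~Shulman. All $(\infty,1)$-toposes have strict
univalent universes. arXiv:1904.07004, 2019.

\bibitem{soloviev} S.~Soloviev. The category of finite sets and
cartesian closed categories. {\em Journal of Soviet Mathematics} 22,
1983.

\bibitem{spadetto} M.~Spadetto. Relating homotopy equivalences to
conservativity in dependent type theories with computation axioms.
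arXiv:2303.05623, 2023.

\bibitem{tts} N.~Tabareau, \'E.~Tanter and M.~Sozeau. The marriage of
univalence and parametricity. {\em Journal of the ACM} 68(1), 2021.

\bibitem{hott} The Univalent Foundations Program. {\em Homotopy Type
Theory: Univalent Foundations of Mathematics}. Institute for Advanced
Study, 2013.

\bibitem{wst} T.~Winterhalter, M.~Sozeau and N.~Tabareau. Eliminating
reflection from type theory. In {\em CPP 2019}.

\end{thebibliography}

\end{document}
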